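# Forced Capture at Equal Thrust in the Keplerian Pursuit-Evasion Game: A Sharp Dive Cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which encounters one spacecraft can force on another in the exact two-body problem. Both players have bounded thrust acceleration, unlimited propellant and perfect information. Their initial orbits are conics of any type that clear the planet, and capture means coincidence of positions. If the thrust bounds differ, the stronger player wins from every such initial state. If they are equal, the encounters that the pursuer can force, to arbitrary accuracy, are exactly of two kinds: dives, whose relative velocity is within $\arctan(1/2)\approx26.57^\circ$ of the nadir, and mirror collisions. The evader can exclude all others, while an explicit feedback forces a dive from an open set of states. Near a strict dive, a pursuer with a small thrust deficit $\delta$ has a single-pass miss distance of order $\delta^{5/3}$, and the leading constant is found. Finally, if the evader's ellipse is eccentric enough, the pursuer's ellipse high enough and the common thrust bound small enough, the pursuer wins for all orbital planes and phases.

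**Highlights**

- The encounters that can be forced at equal thrust are classified, without linearization.
- A variation of the gravity gradient lets an equally equipped pursuer win from an open set.
- At low thrust, a sufficiently high pursuer captures a sufficiently eccentric evader from all phases.

## 1. Introduction

Orbital pursuit-evasion games model the interception and inspection of spacecraft that do not cooperate. Their most basic question is what Isaacs [1] called the game of kind: given the orbits and the engines, can capture be guaranteed?

For nonlinear dynamics, Pontani and Conway [2] computed saddle-point trajectories, and Hafer [3] located barrier surfaces numerically. Barseghyan [4] treated two objects of the same type in a thin spherical layer. Morgan [5] gave a qualitative interception criterion in terms of reachable sets. Explicit strategies and guarantees mostly rely on linearization about a reference orbit. Fu, Gong and Shi [6] solved the Riccati equation of the linear quadratic game in closed form for the Tschauner-Hempel (TH) equations on elliptic, parabolic and hyperbolic orbits, and tested capture by simulation. Iskender [7] obtained open-loop escape and security certificates for linearized circular and elliptic motion. Eddy et al. [8] found in linearized simulations with unlimited propellant that a fleeing evader is captured only by a stronger pursuer.

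In these linear models both players share one state transition matrix (STM). In [6], for example, their control weights enter the Riccati solution through a single scalar factor. In the exact problem each player moves on its own conic and has its own STM. The difference between the two STMs is small, but at equal thrust it decides the game. The contributions are as follows.

1. At equal thrust, the encounters that the pursuer can force are classified, with strategies for both players (Theorem 2). The case of unequal thrust is settled first (Theorem 1).
2. The miss distance of a slightly weaker pursuer near a strict dive is determined to leading order (Theorem 3).
3. For small equal thrust, capture is proved from an open set of pairs of orbits, with arbitrary planes and phases (Theorem 4).

Several tools are classical. Theorem 1 adapts the track-following policy from the game of two cars [1, 9] and the transverse evasion of Pontryagin and Mishchenko [10]. The pursuit feedback is a form of Krasovskii's extremal aiming [11]. Comparing the players' influence on the zero-effort miss is standard in linear missile endgames [12]. To the author's knowledge, Theorems 2–4 are new.

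Section 2 states the problem. Section 3 constructs the strategies, Section 4 compares the results with linear models, and Section 5 concludes. Two longer calculations are placed in the appendices.

## 2. Problem Statement

### 2.1. Controlled Two-Body Equations

The pursuer $p$ and the evader $e$ move in $\mathbb R^3$ outside a planet of radius $R>0$:

$$\dot x_i=v_i,\qquad \dot v_i=g(x_i)+u_i,\qquad |u_i|\le a_i,\qquad i\in\{p,e\}. \tag{1}$$

The controls are measurable, $g=\nabla U$ and $U=\mu/|x|$. Write $G=\nabla^2U$ for the gravity gradient, and let $\Lambda$ be a Lipschitz constant of $g$ on $|x|\ge R$. Two first integrals of coasting motion will be used:

$$V=\Big(|v|^2-\frac{2\mu}{|x|}+\frac{2\mu}{R}\Big)^{1/2},\qquad F=\frac{|x\times v|^2}{2R^2}-\frac{V^2}{2}. \tag{2}$$

Outside the planet, $|v|\le V$ and $|\dot V|\le|u|$. Hence the states are bounded on bounded time intervals, uniformly in the controls.

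On the surface $|x|=R$ one has $F\le0$. A player's state is **safe** if $|x|>R$ and $F>0$. This says that its osculating conic, of whatever type, has periapsis above the surface.

### 2.2. Pursuit-Evasion Game

Let $s=(x_p,v_p,x_e,v_e)$, $z=x_p-x_e$ and $w=v_p-v_e$. Initially $z\ne0$. The state $s$ is safe if both players' states are. The pursuer wins when $z=0$, which is called capture. A player that touches the planet loses, and the evader wins a play that never ends.

The pursuer uses nonanticipative strategies: $u_p$ on $[0,t]$ depends only on $u_e$ on $[0,t]$. The evader plays in stages. At the start of each it observes the state and selects an open-loop control and a condition for ending the stage. Every guarantee below holds against all controls of the opponent.

An **encounter** is a state with $x_p=x_e=x$ and $|x|>R$. If $w\ne0$, let $\theta$ be the angle between $w$ and the nadir direction $-x$. Define two closed sets of encounters:

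$$\mathcal D=\Big\{-w\cdot x\ge\tfrac{2}{\sqrt5}|w||x|\Big\},\qquad \mathcal M=\{w\cdot x=0,\ |v_p|=|v_e|\}. \tag{3}$$

The elements of $\mathcal D$ are **dives**. A dive is **strict** if $w\neq0$ and $\theta<\arctan(1/2)$. The elements of $\mathcal M$ are **mirror collisions**.

## 3. Analytical Pursuit-Evasion Strategies

This section treats unequal thrust, equal thrust and a small thrust deficit. It then gives a procedure for capture from a high orbit.

### 3.1. Unequal Thrust (Case I)

Low-thrust controllability between elliptic orbits is known [13, 14]. The version needed here has a short proof.

**Lemma 1.** *For every $a>0$, any two safe states of one spacecraft can be joined outside the planet with thrust at most $a$.*

*Proof.* At a safe state, $h=|x\times v|>R|v|>0$. The thrust $u=av/|v|$ gives

$$\dot F=\frac{a}{|v|}\Big(\frac{h^2}{R^2}-|v|^2\Big)>0,\qquad \dot h=\frac{ah}{|v|}>aR.$$

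So the state stays safe and $h\to\infty$. If $|x|$ were bounded, then $|v|\to\infty$ and $\frac{d^2}{dt^2}\frac{|x|^2}{2}=|v|^2+x\cdot(g+u)\to\infty$, a contradiction.

The spacecraft therefore reaches the *far region* $|x|\ge\ell:=\max\{2R,\sqrt{2\mu/a}\}$ moving outward. There, half of the thrust cancels gravity and the other half steers a free double integrator. It can brake to rest along an outward ray, and it can travel between any two rest points along a polygon. By time reversal, the target state can be reached from a rest point. ∎

**Theorem 1.**

*(a) If $a_p>a_e$, the pursuer wins from every safe state. Unless it has already won, it achieves $z=w=0$ at a time $T$ fixed in advance. For a fixed initial state and fixed $a_p$, $T=O(1/(a_p-a_e))$.*

*(b) If $a_p<a_e$, the evader wins from every safe state.*

*(c) There is a nonempty open set of safe states from which the evader wins when $a_p=a_e$, and on which the order of $T$ in (a) cannot be improved.*

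*Proof.* Let $V_p,V_e$ be the initial values of $V$.

(a) By Lemma 1, the pursuer reaches the evader's *initial* state at some time $T_0>0$. For $0<\epsilon\le1/2$ put $T=T_0(1+1/\epsilon)$. On $[T_0,T]$ the pursuer flies

$$x_p(t)=x_e(\sigma(t)),\qquad \sigma=t-T_0(1-3y^2+2y^3),\qquad y=\epsilon(t-T_0)/T_0 .$$

Here $\sigma(T_0)=0$, $\sigma(T)=T$, $\dot\sigma=1$ at both ends, and $\sigma(t)<t$ for $t<T$. The strategy is therefore nonanticipative, visits only points that the evader has visited, and ends with $z=w=0$. Its thrust is

$$u_p=\dot\sigma^2u_e(\sigma)+(\dot\sigma^2-1)\,g(x_e(\sigma))+\ddot\sigma\,v_e(\sigma).$$

Since $0\le\dot\sigma^2-1\le5\epsilon$, $|\ddot\sigma|\le6\epsilon^2/T_0$ and $|v_e|\le V_e+a_eT$,

$$|u_p|\le a_e+\epsilon\,(14a_e+5\mu/R^2+3V_e/T_0).$$

Take the largest $\epsilon\le1/2$ for which the right side is at most $a_p$.

(b) At the start of each stage the evader chooses a unit vector $\xi\perp z,w$, with the sign that gives $\xi\cdot\nabla_vF(x_e,v_e)\ge0$, and applies $u_e=a_e\xi$. Capture at time $t'$ into the stage would imply

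$$0=\xi\cdot z\le\tfrac12t'^2\big(a_p-a_e+\Lambda t'\max|w|\big),$$

which is impossible in a short stage. Also $\dot F\ge-Ct'$ for the evader, with $C$ bounded on bounded time intervals. So the stage lengths can be bounded below on such intervals while excluding capture and ensuring $\dot F\ge-\frac12F(0)\exp(-t)$. Then $F\ge F(0)/2$ forever.

(c) Suppose that, for some unit vector $n$,

$$X_0:=n\cdot x_e(0)>|x_p(0)|,\qquad c_0:=n\cdot v_e(0)-V_p-\frac{\mu}{X_0V_p}>0.$$

These conditions are open, and a large offset of $x_e(0)$ perpendicular to $n$ makes the evader safe. Let $u_e=a_en$. While $n\cdot v_e\ge V_p$, the total impulse of gravity on the evader is at most $\mu/(X_0V_p)$. Thus $n\cdot v_e\ge V_p+c_0+a_et$ for all $t$. Since $|v_p|\le V_p+a_pt$,

$$|x_e|-|x_p|>c_0t-\tfrac12(a_p-a_e)t^2.$$

This excludes capture if $a_p=a_e$, and excludes it before $2c_0/(a_p-a_e)$ if $a_p>a_e$. ∎

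### 3.2. Time-to-go and the Two Sensitivities

Fix an encounter $s_*$ with $w\ne0$. Until Section 3.5, states lie in a small neighborhood of $s_*$. Constants may depend on $s_*$ and $a_e$, but not on the state or the controls.

A superscript $0$ denotes coasting motion from the current state $s$. By the implicit function theorem, $z^0(t)\cdot w^0(t)=0$ has a unique small root $\tau(s)$, the time-to-go. Define

$$m=z^0(\tau),\qquad \bar w=w^0(\tau),\qquad \Phi_i=\frac{\partial x_i^0(t)}{\partial v_i}\Big|_{t=\tau},\qquad J_i=\Phi_i^{\mathsf T}\xi,$$

where $\xi$ is a unit vector perpendicular to $\bar w$. Thus $m\perp\bar w$ is the zero-effort miss, and $\Phi_i$ is a block of the STM of player $i$'s own conic.

During coasting, $m$ is constant and $\dot\tau=-1$. Differentiating the definitions with respect to the velocities gives, under thrust,

$$\dot\tau=-1+O\big((a_p+a_e)(|\tau|+|m|)\big),\qquad \frac{d|m|}{dt}=J_p\cdot u_p-J_e\cdot u_e. \tag{4}$$

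The second formula holds for $m\ne0$, with $\xi=m/|m|$.

For a unit vector $\xi\perp w$, direct differentiation of $U$ gives

$$Q(x,w,\xi):=-D^3U(x)[w,\xi,\xi]=-\frac{3\mu\,w\cdot x}{|x|^5}\Big(1-5\frac{(\xi\cdot x)^2}{|x|^2}\Big). \tag{5}$$

**Lemma 2.** *For $\tau>0$, locally uniformly in $s_*$, one has $J_i=\tau\xi+O(\tau^3)$ and*

$$|J_p|-|J_e|=\frac{\tau^4}{12}\,Q(x_e^0(\tau),\bar w,\xi)+O(\tau^5+\tau^3|m|). \tag{6}$$

*Proof.* Put $G_i(t)=G(x_i^0(\tau-t))$. Since $G$ is symmetric, the variational equation is self-adjoint. Hence $J_i$ is the value at $t=\tau$ of the solution of

$$J''=G_i(t)J,\qquad J(0)=0,\qquad J'(0)=\xi. \tag{7}$$

This gives $J_i(t)=t\xi+O(t^3)$. The difference $Y=J_p-J_e$ satisfies $Y''=G_pY+(G_p-G_e)J_e$, where

$$G_p-G_e=-t\,D^3U(x_e^0(\tau))[\bar w,\cdot,\cdot]+O(t^2+|m|).$$

Two integrations give $Y(\tau)=-\frac{\tau^4}{12}D^3U[\bar w,\xi,\cdot]+O(\tau^5+\tau^3|m|)$. Finally,

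$$|J_p|-|J_e|=\frac{Y\cdot(J_p+J_e)}{|J_p|+|J_e|}=\xi\cdot Y+O(\tau^2|Y|).\qquad∎$$

Let $q$ be the minimum of $Q$ over unit $\xi\perp w$ at $s_*$. The ratio $(\xi\cdot x)^2/|x|^2$ ranges over $[0,\sin^2\theta]$, so

$$q=\frac{3\mu|w|}{|x|^4}\times\begin{cases}\cos\theta\,(1-5\sin^2\theta),&\theta\le\pi/2,\\ \cos\theta,&\theta\ge\pi/2.\end{cases} \tag{8}$$

Thus $q>0$ exactly at strict dives. Outside $\mathcal D$ one has $q<0$, except for horizontal $w$, where $Q$ vanishes identically.

### 3.3. Equal Thrust (Case II)

**Theorem 2.** *Let $a_p=a_e=a>0$.*

*(a) From every safe state, the evader has a strategy that avoids the planet and allows capture only at an encounter in $\mathcal D\cup\mathcal M$.*

*(b) Every neighborhood of a strict dive contains a nonempty open set from which the state feedback (9) forces capture inside that neighborhood.*

*(c) Every neighborhood of a point of $\mathcal D\cup\mathcal M$ contains a state with $z\ne0$ from which the pursuer can force capture inside that neighborhood.*

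Both strategies are used again in Case III. They are therefore developed for $a_e=a$ and $a_p=a-\delta$, with $\delta\ge0$ small.

#### 3.3.1. Strategy of the Pursuer

Given a function $\rho(\tau)$ that is positive for $\tau>0$, let

$$u_p=-a_p\min\Big\{1,\frac{|m|}{\rho(\tau)}\Big\}\frac{\Phi_p^{\mathsf T}m}{|\Phi_p^{\mathsf T}m|}, \tag{9}$$

with $u_p=0$ when $m=0$. This feedback is locally Lipschitz for $\tau>0$. By (4), the state cannot leave the tube $|m|<\rho(\tau)$ while $\tau>0$, provided that

$$a_p|J_p|-a_e|J_e|>-\dot\tau\,\rho'(\tau)\qquad\text{whenever }|m|=\rho(\tau). \tag{10}$$

Let $s_*$ be a strict dive and $0<\eta\le1/4$. Set

$$d_*=\frac{3}{10}\Big(\frac{12}{aq}\Big)^{2/3}\delta^{5/3},\qquad \rho(\tau)=(1+4\eta)d_*+(1-\eta)\frac{aq\tau^5}{60}-(1+\eta)\frac{\delta\tau^2}{2}. \tag{11}$$

The last two terms of $\rho$ have minimum $-(1+\eta)^{5/3}(1-\eta)^{-2/3}d_*$, so $\rho>0$ for $\tau>0$. For small $\delta$, the boundary of the tube satisfies $|m|\le\delta+C\tau^5$. Lemma 2 then shows that, on this boundary and in a small neighborhood $\mathcal N$ of $s_*$ independent of $\delta$,

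$$a_p|J_p|-a_e|J_e|\ge\Big(1-\frac\eta2\Big)\frac{aq\tau^4}{12}-\Big(1+\frac\eta2\Big)\delta\tau .$$

Shrink $\mathcal N$ so that $|\dot\tau+1|\le\eta/4$ there. Then (10) holds.

Choose a smaller open neighborhood $\mathcal N'$ such that no play from $s\in\mathcal N'$ leaves $\mathcal N$ within time $2|\tau(s)|$. Put

$$\mathcal W=\{s\in\mathcal N':\ \tau>0,\ |m|<aq\tau^5/120\}.$$

This set is open, and it contains the states that coast into $s_*$ in a short time. Each $s\in\mathcal W$ lies in the tube when $\delta$ is small enough. From $s$ the feedback reaches $\tau=0$ before time $2\tau(s)$, and at that moment

$$|z|=|m|\le(1+4\eta)d_*. \tag{12}$$

*Proof of Theorem 2(b) and (c).* Part (b) is (12) with $\delta=0$. Every point of $\mathcal D$ is a limit of strict dives, which gives (c) on $\mathcal D$.

At a mirror collision with $w\ne0$, let $\Sigma$ be the reflection in the plane $w^\perp$ through the planet's center. Conditions (3) say that $\Sigma x=x$ and $\Sigma v_e=v_p$. Start both players slightly earlier on their coasting arcs, and set $u_p=\Sigma u_e$. Since $g$ commutes with $\Sigma$, the relation $x_p=\Sigma x_e$ persists. The evader approaches the plane with normal speed close to $|w|/2$. From a sufficiently close start it must cross the plane, and capture occurs there. ∎

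#### 3.3.2. Strategy of the Evader

Now let $s_*$ be any encounter with $w\ne0$, and start at time $0$ from a nearby state with $\tau>0$. For a unit $\xi\perp\bar w$, the *$\xi$-maneuver* is the open-loop control

$$u_e(t)=-a\frac{\gamma(t)}{|\gamma(t)|},\qquad \gamma(t)=\xi+\frac{(\tau-t)^2}{6}G(x_p(0))\xi,\qquad 0\le t\le2\tau. \tag{13}$$

Here $\tau$, $m$ and $\bar w$ keep their initial values. Write $\bar x=(x_p^0+x_e^0)/2$ and $\bar Q=Q(\bar x(\tau/2),\bar w,\xi)$.

**Lemma 3.** *Against (13), let $u_p$ be any admissible control and put $d=u_p-u_e$. If $0\le T\le2\tau$ and $|z(T)|\le\tau^4$, then*

$$\xi\cdot z(T)\ge\xi\cdot m-\frac{a\tau^5}{60}\bar Q+\frac{I}{4a}+\frac{\delta\tau^2}{2}\Big(1-C\tau-\frac\delta a\Big)-C\tau^4|m|-C\tau^7, \tag{14}$$

*where $I=\int_0^T(T-t)|d|^2dt$.*

The proof is in Appendix A. For a sufficiently large constant $K$, Lemma 3 has two consequences.

- **(i)** If $|m|\ge K\tau^5$, the choice $\xi=m/|m|$ keeps $|z|\ge\min\{\tau^4,|m|/2\}$ on $[0,2\tau]$.
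- **(ii)** If $|m|<K\tau^5$ and $\bar Q\le-K\tau^2$ for some $\xi$, choose its sign so that $\xi\cdot m\ge0$. This leaves $\bar Q$ unchanged, and capture is impossible on $[0,2\tau]$.

**Lemma 4.** *Let $\delta=0$ and $s_*\notin\mathcal D\cup\mathcal M$. From every state near $s_*$ with $\tau>0$, the evader can exclude capture for a time $5\tau/4$, using at most two stages.*

*Proof.* If $w\cdot x\ne0$ at $s_*$, then $q<0$, so (i) or (ii) applies.

Suppose that $w\cdot x=0$ at $s_*$, so that $|v_p|\ne|v_e|$. Put $\nu=\bar w\cdot\bar x(\tau/2)$. As $\xi$ varies, the bracket in (5) takes the value $1$ and a value near $-4$. Hence $\min_\xi\bar Q\le-c|\nu|$ for some $c>0$. The only case not covered by (i) and (ii) is therefore $|m|<K\tau^5$ with $\nu=O(\tau^2)$.

In that case the evader runs any $\xi$-maneuver for time $\tau/2$. No capture occurs, because $z(t)=(t-\tau)\bar w+O(\tau^2)$. Mark the quantities of the new state with primes, so that $\tau'=\tau/2+O(\tau^2)$. If $|m'|\ge K\tau'^5$, the evader continues with (i).

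Otherwise, consider the hypothetical continuation in which the first maneuver goes on and $d=0$ after $\tau/2$. By the common-thrust estimate (A.1), it has $z(T)=O(\tau^5)$ at $T=\tau/2+\tau'$. Then (14) gives $I=O(\tau^5)$. Since $T-t\ge\tau/3$ on $[0,\tau/2]$, the Cauchy-Schwarz inequality yields $\int_0^{\tau/2}|d|\,dt=O(\tau^{5/2})$. Consequently,

$$\bar w'=\bar w+O(\tau^2),\qquad \bar x'(\tau'/2)=\bar x(\tau/2)+\frac\tau8(v_p+v_e)+O(\tau^2),$$

and so

$$\nu'=\frac\tau8\big(|v_p|^2-|v_e|^2\big)+O(\tau^2).$$

Thus (ii) applies at the new state. In both cases capture is excluded for a time $\tau/2+2\tau'>5\tau/4$. ∎

*Proof of Theorem 2(a).* Let $F_0>0$ be the evader's initial value of $F$. Suppose it has made $j-1$ dodges so far. Its $j$-th *dodge* is any maneuver of at most two stages and total duration $\frac98|z|/|w|$ that, against all pursuer controls, excludes capture and at no time lowers $F$ by more than $2^{-j-1}F_0$.

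At each decision time $t_k$ the evader makes a dodge if one exists. Otherwise it coasts for time $\min\{1,|z|/(2\bar V)\}$, where $\bar V$ is the a priori bound on $|w|$ over the next unit of time. Then $F\ge F_0/2$ throughout, and no step contains a capture. If $t_k\to\infty$, the evader wins.

If instead $t_k\to T<\infty$, the step lengths tend to zero, which forces $z(T)=0$. Suppose this encounter lies outside $\mathcal D\cup\mathcal M$. Then $w(T)\ne0$, and at time $t_k$ both $\tau$ and $|z|/|w|$ equal $(1+o(1))(T-t_k)$. A dodge at a late decision time would last beyond $T$. So no late dodge is made, and $j$ is eventually constant.

But for all large $k$, Lemma 4 supplies a maneuver of the required duration that changes $F$ by only $O(T-t_k)$. A dodge therefore exists and is made, a contradiction. ∎

### 3.4. Small Thrust Deficit (Case III)

The miss distance of the pass that starts at $s$ is $\min\{|z(t)|:0\le t\le2\tau(s)\}$.

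**Theorem 3.** *Let $s_*$ be a strict dive, $a_e=a$, $a_p=a-\delta$ and $0<\eta\le1/4$. Every neighborhood of $s_*$ contains a nonempty open set $\mathcal W$, independent of $\delta$, with the following property. For each $s\in\mathcal W$ and all sufficiently small $\delta>0$, the pursuer can guarantee a miss distance of at most $(1+4\eta)d_*$, and the evader can guarantee at least $(1-\eta)d_*$, where*

$$d_*=\frac3{10}\left(\frac{4|x|^4}{a\mu|w|\cos\theta\,(1-5\sin^2\theta)}\right)^{2/3}\delta^{5/3}.$$

*Proof.* The upper bound is (12). For the lower bound, take $\mathcal N$ so small that $\min_\xi\bar Q\le(1+\eta)q$, and take $K\ge aq/20$.

The evader coasts until $\tau=\tau_\delta:=(12\delta/(aq))^{1/3}$, performs one maneuver (13), and coasts again. Note that $d_*=aq\tau_\delta^5/40$. Before and after the maneuver, $|\tau|\ge\tau_\delta/2$ and hence $|z|\ge c\tau_\delta>d_*$.

If $|m|\ge K\tau_\delta^5$ at the start of the maneuver, (i) gives $|z|\ge d_*$. Otherwise choose $\xi$ to minimize $\bar Q$, with $\xi\cdot m\ge0$. At each time of the maneuver, either $|z|>\tau_\delta^4>d_*$, or (14) gives

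$$|z|\ge aq\tau_\delta^5\Big(\frac1{24}-\frac{1+\eta}{60}-o(1)\Big)=\Big(1-\frac{2\eta}3-o(1)\Big)d_*.\qquad∎$$

### 3.5. Procedure for Capture from a High Orbit

The set $\mathcal W$ is thin. The next result shows that a pursuer can nevertheless force a dive from far away.

**Theorem 4.** *There is a constant $e_0<1$ with the following property. For every safe evader ellipse with eccentricity $e>e_0$, there is $p_0$ such that a pursuer on any ellipse or circle with semilatus rectum $p\ge p_0$ wins for all sufficiently small $a_p=a_e=a>0$. This holds for all orientations of the orbits and all initial positions on them. Capture occurs by time $2\sqrt{\mu/p}\,/a+O(a^{-3/4})$.*

Given the evader's ellipse, let $P$ be the end of its minor axis at which the evader is descending. The *reference pair* consists of this ellipse and the parabola that reaches $P$ at the same time with velocity $v_p=\sqrt2\,v_e$. At this encounter $\cos\theta=e$.

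**Lemma 5.** *There is $e_0\in[0.95,1)$ such that, for $e_0<e<1$, the reference pair satisfies $|J_p|>|J_e|$ for every time-to-go $\tau>0$ and every unit $\xi\perp\bar w$.*

The proof is in Appendix B.

*Proof of Theorem 4.* Use units with $\mu=1$. Let $\mathcal K$ be a compact, rotation-invariant neighborhood of the evader's orbit, consisting of safe ellipses with eccentricity in $(e_0,1)$. On $\mathcal K$ the evader's elements change at a rate $O(a)$. So if $p_0>2R$ is large, its orbit stays in the interior of $\mathcal K$ for $t\le3/(a\sqrt p)$. The procedure below ends before that time. Its constants are uniform on $\mathcal K$ and independent of $a$.

Write $x,v$ for the pursuer's state, and put $r=|x|$, $h=x\times v$, $L=v\times h-x/r$ and $E=|v|^2/2-1/r$.

**Step 1: climb and alignment.** The pursuer applies full thrust in the direction of $h\times x$. While $E\le0$ one has $r\ge|h|^2/2>R$, and therefore

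$$\frac{d}{dt}\frac1{|h|}=-\frac{ar}{|h|^2}\le-\frac a2.$$

So before time $2/(a\sqrt p)$, either $E=0$ or $r=\ell=\sqrt{2/a}$. In the first case the pursuer coasts out to $r=\ell$. It then brakes to rest in the far region, as in Lemma 1.

Now it observes the evader's orbit and forms the reference pair, whose quantities are marked by $*$. Through the far region it joins the incoming reference parabola at $r=\ell$, without regard to timing. It then coasts down to $r_1=a^{-1/3}$.

The powered legs in the far region have length $O(\ell)$, and the coasts last $O(\ell^{3/2})$. So everything after the climb takes time $O(a^{-3/4})$, as do the remaining steps. From the observation onward, the evader's elements change by $O(a^{1/4})$.

**Step 2: midcourse guidance.** This step lasts from $r=r_1$ to $r=r_2$, where $r_2$ is a large constant. While $|E|r$ and $|h-h_*|$ are small,

$$\dot r\le-cr^{-1/2},\qquad \dot h=x\times u_p,\qquad \dot L=O(ar^{1/2}),\qquad \dot E=v\cdot u_p=O(ar^{-1/2}).$$

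Integration shows that, for any admissible thrust, $h-h_*=O(a^{1/6})$, $L-L_*=O(a^{1/3})$ and $Er=O(a^{1/3})$. So these quantities do remain small. With $\epsilon=r_2^{-1/2}+a^{1/6}$,

$$x/r=-L_*+O(\epsilon),\qquad v=\sqrt{2/r}\,\big(L_*+O(\epsilon)\big).$$

Let $P$ now refer to the evader's osculating ellipse, and put $A=|P|$. Let $T_e$ be the predicted time of one chosen passage of the evader through $P$, followed continuously. Kepler's equation gives $\dot T_e=O(a(1+|T_e-t|))$, and $\dot P=O(a)$.

A coasting pursuer would descend through radius $A$ at the time and place

$$T_p=t+\int_A^r\Big(2E+\frac2\varrho-\frac{|h|^2}{\varrho^2}\Big)^{-1/2}d\varrho,\qquad X=A\big(\hat L\cos f+\hat h\times\hat L\,\sin f\big).$$

Here hats denote unit vectors, $\cos f=(|h|^2/A-1)/|L|$ and $-\pi<f<0$. Both $T_p$ and $X$ are constant when the players coast. The integral has derivative $-\frac{r^{5/2}}{5\sqrt2}(1+O(\epsilon))$ in $E$, derivative $O(r^{1/2})$ in $|h|^2$, and derivative $O(1)$ in $A$. Hence

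$$\dot T_p=-\frac{r^2}5\big(L_*\cdot u_p+O(\epsilon a)\big),\qquad \dot X=-r\big((D_hX)_*[L_*\times u_p]+O(\epsilon a)\big).$$

Let $\Pi$ be the orthogonal projection onto $P_*^\perp$, and define the scaled error

$$N=\Big(\frac{T_p-T_e}{r^{7/2}},\ \frac{\Pi(X-P)}{r^{5/2}}\Big)\in\mathbb R\times P_*^\perp .$$

The preceding estimates give

$$\dot N=r^{-3/2}\big(Bu_p+O(\epsilon a+|N|)\big),\qquad Bu=-\Big(\tfrac15L_*\cdot u,\ \Pi(D_hX)_*[L_*\times u]\Big). \tag{15}$$

The constant matrix $B$ is invertible. Indeed, changing $|h|$ moves $X$ within the orbital plane, and rotating $h$ about $L$ moves it out of that plane. Both rates are nonzero because $h\ne0$ and $\sin f\ne0$.

At $r=r_1$, choose the passage for which $|T_p-T_e|$ is at most one period. Since $X-P=O(a^{1/4})$, initially $N=O(a^{13/12})$. For a small constant $\kappa>0$, apply

$$u_p=-\frac{B^{-1}N}{\kappa\|B^{-1}\|}.$$

This is admissible while $|N|\le\kappa a$. On the sphere $|N|=\kappa a$, (15) gives

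$$\frac{d|N|}{dt}\le ar^{-3/2}\big(-\|B^{-1}\|^{-1}+C\epsilon+C\kappa\big).$$

Fix $r_2$ so large that the right side is negative for all small $\kappa$ and $a$. For each such $\kappa$ and small enough $a$, the bound $|N|\le\kappa a$ then holds throughout the step. The points $X$ and $P$ lie on one sphere, near $P_*$, so $|X-P|\le2|\Pi(X-P)|$. At $r=r_2$ it follows that

$$|T_p-T_e|+|X-P|\le C(r_2)\,\kappa a. \tag{16}$$

**Step 3: dive.** As $a\to0$, the state at $r=r_2$ approaches the corresponding state of the reference pair. The remaining time is bounded. So for small $a$ the rest of the play stays in any prescribed neighborhood of the reference trajectory, and in particular outside the planet.

The quantities $\tau,m,\Phi_i$ extend smoothly to such a neighborhood, and (4) holds there. Lemma 2 for small $\tau$, together with Lemma 5 and compactness for the other $\tau$, gives

$$|J_p|-|J_e|\ge c_1\tau^4\qquad\text{whenever }\tau>0,\ |m|\le\tau^2.$$

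The constant $c_1>0$ is independent of $\kappa$ and $a$.

Take $\rho=c_1a\tau^5/10$. For small $a$ one has $\rho\le\tau^2$ and $|\dot\tau+1|\le1/2$, so (10) holds. By (16), the step begins with $|m|\le C'(r_2)\kappa a$. Fix $\kappa$ so small that this is less than $\rho(\tau)$. The feedback (9) then keeps the state in the tube and forces capture at $\tau=0$. ∎

**Remark 1.** Of the pursuer's strategies, only the mirror strategy uses the evader's current thrust. Those of Theorems 2(b), 3 and 4 use positions and velocities alone.

### 3.6. Limitations

1. Propellant limits, measurement errors and non-Keplerian forces are not modeled.
2. Theorem 2 classifies the final encounters at equal thrust. It does not describe the whole set of winning initial states.
3. The constants $e_0$ and $p_0$ and the admissible size of $a$ in Theorem 4 come from compactness arguments and are not computed.

## 4. Results and Discussion

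### 4.1. Size of the Advantage

Let the evader be on a circular orbit of radius $r>2R$ and mean motion $n$. Let the pursuer descend on the parabola with the same angular momentum vector, whose periapsis is $r/2$. Both states are safe. At the encounter $w$ is vertical and $|w|=nr$, so $q=3n^3$. By Theorems 1(c) and 2(b), each player therefore wins from an open set of safe states at equal thrust.

In this example the capture tube has radius about $an^3\tau^5/20$ for small $\tau$. This is the fraction $(n\tau)^3/10$ of the distance $a\tau^2/2$ that either player can divert.

### 4.2. Comparison with Linearized Models

In the TH equations, the relative state obeys a linear equation with input $u_p-u_e$. An equally strong evader that copies the pursuer's thrust keeps the relative motion on a free solution. The free solutions that meet $z=0$ form a four-parameter family in a six-dimensional space. So the linear model allows forced point capture only from a null set, for every reference eccentricity. Theorems 2(b) and 4 show that this conclusion fails in the exact problem.

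The missing term is $D^3U$. The tidal field opposes horizontal displacements, and it does so less strongly at greater height. A pursuer arriving from above thus gains more sideways displacement from the same thrust. As the approach tilts, the evader can dodge partly along the vertical, where the tidal field has the opposite effect. By (5), the two effects balance at $\sin^2\theta=1/5$.

## 5. Conclusion

In the exact two-body game with point capture, unlimited propellant and safe initial orbits, any strict thrust advantage decides the outcome. At equal thrust, the pursuer can force exactly the dives within $\arctan(1/2)$ of the nadir and the mirror collisions, in the sense of Theorem 2. Near a strict dive, a small thrust deficit $\delta$ costs a miss distance of order $\delta^{5/3}$. At low thrust, a sufficiently high pursuer can force such a dive on a sufficiently eccentric evader from any orbital plane and phase.

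## Appendix A. Proof of Lemma 3

Let $z^0+\zeta$ be the relative position that results when both players apply the control (13). Write the actual relative position as $z=z^0+\zeta+y$. All times lie in $[0,2\tau]$.

**Common thrust.** The control displaces the evader from its coasting arc by $\beta=-a\xi t^2/2+O(\tau^4)$, and the pursuer by $\beta+\zeta$. Expanding the second difference of $g$ about the midpoint $\bar x$ gives

$$\ddot\zeta=D^3U(\bar x)[z^0,\beta,\cdot]+O\big(|z^0||\beta|(|z^0|^2+|\beta|)+|\zeta|\big).$$

Also $z^0=m+(t-\tau)\bar w+O(\tau^2|m|+\tau^3)$. Gronwall's inequality yields

$$|\zeta|+\tau|\dot\zeta|\le C\tau^4(|m|+\tau). \tag{A.1}$$

This bound uses only $\beta=O(\tau^2)$, so it holds for every common thrust of size at most $a$. For (13), two integrations give

$$\begin{aligned}\xi\cdot\zeta(\tau)&=-\frac a2\int_0^\tau t^2(\tau-t)^2\,Q(\bar x(t),\bar w,\xi)\,dt+O(\tau^4|m|+\tau^7)\\&=-\frac{a\tau^5}{60}\bar Q+O(\tau^4|m|+\tau^7).\end{aligned} \tag{A.2}$$

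There is no term of order $\tau^6$, because the weight is symmetric about $\tau/2$.

**Timing.** Put $G_0=G(x_p(0))$ and $D=\int_0^T(T-t)|d|\,dt=O(\tau^2)$. The vector $y$ is the difference of two pursuer trajectories, so

$$\ddot y=G_0y+O(\tau|y|)+d,\qquad \max_{[0,T]}|y|\le2D.$$

Now $|z^0(T)|\ge\frac12|\bar w||T-\tau|$ and $|z(T)|\le\tau^4$. With (A.1), this gives

$$|T-\tau|\le C(\tau^4+D)\le C\tau^2.$$

Since $\xi\cdot w^0(\tau)=0$, between $\tau$ and $T$ one has $|\xi\cdot(w^0+\dot\zeta)|\le C(\tau^2|m|+\tau^4)$. Hence, by (A.2),

$$\xi\cdot(z^0+\zeta)(T)=\xi\cdot m-\frac{a\tau^5}{60}\bar Q+O(\tau^4|m|+\tau^4D+\tau^7). \tag{A.3}$$

**Deviation of the pursuer.** Let $\psi(t)=(T-t)\xi+\frac16(T-t)^3G_0\xi$. Then $\ddot\psi=G_0\psi+O(\tau^3)$ and $\psi=(T-t)(\gamma+O(\tau^3))$. Integration by parts gives

$$\xi\cdot y(T)=\int_0^T(\psi\cdot\ddot y-\ddot\psi\cdot y)\,dt=\int_0^T(T-t)\,\gamma\cdot d\,dt+O(\tau^3D).$$

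Squaring the constraint $|u_e+d|\le a-\delta$ gives

$$\frac{\gamma\cdot d}{|\gamma|}\ge\frac{|d|^2}{2a}+\delta\Big(1-\frac{\delta}{2a}\Big).$$

Since $|\gamma|=1+O(\tau^2)$ and $T=\tau+O(\tau^2)$,

$$\xi\cdot y(T)\ge\frac I{3a}+\frac{\delta\tau^2}2\Big(1-C\tau-\frac\delta a\Big)-C\tau^3D. \tag{A.4}$$

Finally $D^2\le2\tau^2I$, so $C\tau^3D\le I/(12a)+C'\tau^8$. Adding (A.3) and (A.4) proves (14). ∎

## Appendix B. Proof of Lemma 5

Scale so that $\mu=1$ and the ellipse has semimajor axis $1$. Then $|P|=1$. Reverse time, so that both players leave $P$ at $\tau=0$. For either player, let $v_0$ be the departure velocity and put $\sigma=P\cdot v_0$. By (7), $J$ is the derivative of $x(\tau)$ with respect to $v_0$ in the direction $\xi$.

The Lagrange representation [15] is $x=(1-k)P+\Gamma v_0$, with the following entries in terms of an anomaly $\chi$.

| Player | Speed at $P$ | $\sigma$ | $k$ | $\Gamma$ | $\tau$ |
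|---|---|---|---|---|---|
| Evader | $1$ | $e$ | $1-\cos\chi$ | $\sin\chi+\sigma k$ | $\chi+\sigma k$ |
| Pursuer | $\sqrt2$ | $\sqrt2\,e$ | $\chi^2/2$ | $\chi+\sigma k$ | $\chi+\sigma k+\chi^3/6$ |

Since $\xi\perp v_0$ for both players, the variation preserves the energy to first order and changes $\sigma$ by $P\cdot\xi$. Differentiation at fixed $\tau$ gives

$$J=\Gamma\xi+(P\cdot\xi)\,k\,(v_0-v).$$

Let $r=|x|$, let $h$ be the magnitude of the angular momentum, and let $\Delta f$ be the angle swept. The standard identities are

$$\dot\Gamma=1-\frac kr,\qquad (1-k)\dot\Gamma+\dot k\,\Gamma=1,\qquad 1-\cos\Delta f=\frac{h^2k}{r},\qquad |v-v_0|^2=\frac{2k}r.$$

Together with $\xi\cdot(v_0-v)=\dot k\,(P\cdot\xi)$, they yield

$$|J|^2=\Gamma^2+2(P\cdot\xi)^2k^2\Big(1+\frac1r\Big),\qquad (P\cdot\xi)^2\le1-e^2. \tag{B.1}$$

Assume $e\ge0.95$ and consider three ranges of $\tau$.

**Large $\tau$.** For the evader, $|\Gamma|\le1+\sqrt2$, $k\le2$ and $(1-e^2)k/r=1-\cos\Delta f\le2$. Therefore

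$$|J_e|^2\le(1+\sqrt2)^2+8(1-e^2)+8<14.7.$$

For the pursuer, $\tau\ge5.1$ implies $\chi\ge1.8$. Then $|J_p|\ge\Gamma>3.97$, so $|J_p|^2>15.7$.

**Small $\tau$.** For $0.95\le e\le1$ the encounters form a compact family with $q>0$, because $\cos\theta=e>2/\sqrt5$. Lemma 2 gives $\tau_0>0$, independent of $e$, such that $|J_p|>|J_e|$ on $(0,\tau_0]$.

**Intermediate $\tau$.** First take the limiting value $e=1$. Both motions are then radial, and the evader does not reach the center until $\tau=3\pi/2+1>5.7$. Before that time $r_p>r_e$, because the pursuer leaves faster and $-1/r^2$ increases with $r$. Both functions $\Gamma_i$ are positive there and satisfy $\ddot\Gamma_i=-\Gamma_i/r_i^3$. Hence

$$\frac{d}{d\tau}\big(\dot\Gamma_p\Gamma_e-\Gamma_p\dot\Gamma_e\big)=\big(r_e^{-3}-r_p^{-3}\big)\Gamma_p\Gamma_e>0.$$

So $\Gamma_p/\Gamma_e$ increases strictly from $1$, and (B.1) gives $|J_p|>|J_e|$ on $[\tau_0,5.1]$. By continuity on this compact interval, the inequality persists for all $\xi$ and all $e$ sufficiently close to $1$. ∎
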